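# The Price of Orthogonality: Worst-Case Limits of Orthogonal Dictionaries for Transformer Compression

Claude

*Autonomous unpublished manuscript*

## Abstract

Recent training-free compressors write a weight matrix as a dictionary of $k$ atoms times a code matrix with $s$ nonzeros per column. They require orthonormal atoms, so that both factors have closed-form updates. We ask how much this requirement can cost when the constrained and unconstrained problems are both solved optimally. Let $\rho(k,s)$ be the worst-case ratio of their captured energies, and let $\tau(\theta)$ be the share of Gaussian energy carried by the largest $\theta$-fraction of coordinates. We prove that $\rho(k,s)=(1+o(1))\tau(s/k)$ as $k\to\infty$, uniformly for $k^{0.9}\le s\le k$. The limit is $0.929$ at the usual setting $k/s=2$, and a *random* basis of the principal subspace already achieves it. We also construct matrices that factor exactly with $k^{o(1)}$ nonzeros per column, yet on which every orthonormal dictionary captures at most a $\tau(s/k)+o(1)$ share of the energy, for every $s$. These examples come from the non-rigidity of Hadamard matrices and use cancellation between atoms. When cancellation is bounded by a constant, the worst-case ratio is instead $\Theta(\sqrt{\tau(s/k)})$ for all $k$ and $s$. The exact order of the unrestricted ratio for $2\le s<k^{0.9}$ remains open.

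## 1 Introduction

Most parameters of a transformer sit in its linear projections, and factorizing these matrices shrinks a model without retraining it. Truncated SVD places all columns of a matrix in one subspace [1]. Sparse dictionary learning lets each column choose $s$ out of $k$ atoms, which is more expressive but slow to optimize [2, 3].

COMPOT [4] reduces this cost by making the atoms orthonormal after activation whitening. Sparse coding becomes hard thresholding, and the dictionary update becomes a Procrustes problem. The resulting model lies between low-rank factorization and general dictionary learning. Since the dictionary is stored densely in either case, orthogonality saves no memory and only shrinks the feasible set. Experiments cannot measure what is lost, because they compare solvers and not optima. We therefore ask:

> *At the same $k$ and $s$, how much worse can the best orthogonal dictionary be than the best unconstrained one?*

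One might expect a small loss, since complete dictionaries become nearly orthogonal after preconditioning in the standard random model [5]. The worst case turns out to be very different.

**First**, we determine the worst-case ratio asymptotically, including its constant, for $k^{0.9}\le s\le k$. It equals the guarantee of a random basis. **Second**, we construct matrices that are exactly $k^{o(1)}$-sparse in a dictionary with $k$ atoms, although no orthonormal basis captures noticeably more of their energy than a random one. **Third**, we show that bounding the cancellation between atoms improves the ratio to the square root of the random-basis value, and that this is tight up to constants. **Fourth**, we show that without such a bound the square-root law fails by a power of $k$ at $s=\lceil k^\alpha\rceil$, for every fixed $\alpha\in(0,1)$.

## 2 Related Work

### 2.1 Dictionary Learning for Compression

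K-SVD [2] is the classical solver for unconstrained dictionaries, and CoSpaDi [3] applies it to calibrated weight compression. Orthogonal dictionaries with closed-form updates were used for image restoration in [6]. COMPOT [4] brings them to transformers and analyzes the convergence of its iteration. MORS [7] keeps the orthogonality constraint under a loss-aware metric. Both use $k/s=2$ by default. We know of no earlier worst-case comparison of the constrained and unconstrained optima beyond the folklore random-basis bound (Lemma A.1).

### 2.2 Orthogonalizing a Dictionary

Sun, Qu and Wright [5] reduce complete dictionary recovery to the orthogonal case when the codes are Bernoulli–Gaussian. We assume nothing about the codes. Replacing a family of vectors by its polar factor is known in quantum detection as the pretty good, or square-root, measurement [8, 9]. The nuclear-norm step in Proposition A.6 is a version of that idea.

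### 2.3 Matrix Rigidity and Randomized Hadamard Transforms

Alman and Williams [10] showed that the Walsh–Hadamard matrix is the sum of a sparse matrix and a matrix of low rank. Lemma A.3 is a variant of their result, in the spirit of [11, 12]. Malykhin [13] applied this phenomenon in approximation theory. Passing to the kernel of the low-rank part is a known link between rigidity and sparse factorization [14, 15].

Cherapanamjeri and Nelson [16] proved that a polylogarithmic number of Hadamard blocks with Gaussian diagonals looks Gaussian in every direction, as measured by a fixed Lipschitz function. Lemma A.4 adapts their level-by-level conditioning argument. We need all thresholding levels at once, and a version with a bounded number of columns per row. Our contribution is to combine these tools into a sharp separation between the two dictionary models, and to identify the different law that holds under bounded cancellation.

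## 3 Method

### 3.1 Problem Setup

Let $W\in\mathbb R^{m\times n}$ be a whitened weight matrix, written $\widetilde W$ in [4]. Whitening is invertible, so any matrix can occur. Fix $1\le s\le k\le m$, and let $\mathcal S_s$ be the set of $k\times n$ matrices with at most $s$ nonzeros per column. The optimal **captured energy** is

$$\mathcal C_{k,s}(W)=\|W\|_F^2-\inf_{D\in\mathbb R^{m\times k},\;S\in\mathcal S_s}\|W-DS\|_F^2 .$$

Adding the constraint $D^\top D=I_k$ gives the optimal value of the COMPOT problem,

$$\mathcal C^O_{k,s}(W)=\max_{Q^\top Q=I_k}\|\mathcal H_s(Q^\top W)\|_F^2 ,$$

where $\mathcal H_s$ retains the $s$ entries of largest magnitude in each column. We study

$$\rho(k,s)=\inf_{m\ge k,\;n\ge1,\;W\ne0}\frac{\mathcal C^O_{k,s}(W)}{\mathcal C_{k,s}(W)} .$$

**Cancellation.** A factorization with atoms $d_1,\dots,d_k$ has *cancellation at most $\kappa$* if

$$\sum_{i,j}\|d_i\|^2S_{ij}^2\le\kappa^2\|DS\|_F^2 .$$

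This holds with $\kappa=1$ for orthogonal dictionaries, and for all dictionaries when $s=1$. It also holds if the atoms are unit vectors and $\|Dx\|\ge\|x\|/\kappa$ for all $s$-sparse $x$. For $\kappa\ge1$, define $\rho_\kappa(k,s)$ like $\rho(k,s)$, but allow only factorizations with cancellation at most $\kappa$ in the denominator. Then $\rho\le\rho_\kappa\le\rho_1$.

### 3.2 Preliminaries: The Random-Basis Benchmark

Let $Z$ be standard normal with density $\varphi$, and define $u_\theta$ by $\mathbb P(|Z|\ge u_\theta)=\theta$. Put

$$\tau(\theta)=\mathbb E\big[Z^2\mathbf 1\{|Z|\ge u_\theta\}\big]=\theta+2u_\theta\varphi(u_\theta),\qquad \tau(0)=0 .$$

The function $\tau$ is increasing and concave, with $\theta\le\tau(\theta)\le1$ and $\tau(\theta)\asymp\theta\log(e/\theta)$. Here $\asymp$ means equality up to absolute constant factors, and $c,C$ denote positive absolute constants. For large $s$, hard thresholding in a random basis of $\mathbb R^k$ retains on average a share of about $\tau(s/k)$ of any fixed vector's energy.

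### 3.3 Construction: Sparse Matrices That Look Gaussian in Every Basis

**Hadamard splitting.** Let $N=4^h$ and $H=(J_4-2I_4)^{\otimes h}$, where $J_4$ is the all-ones matrix. The entries of $H$ are $\pm1$, and $HH^\top=NI$. Lemma A.3 writes $H=H_{\rm sp}+H_{\rm lr}$, with $H_{\rm sp}$ column-sparse and $H_{\rm lr}$ of small rank.

**Random scaling.** Take integers $b,t\ge1$ with $k\le Nb$, and a map $\pi:[k]\to[N]$ whose fibers have size at most $b$. Let $M\in\mathbb R^{k\times N}$ have row $\pi(i)$ of $H$ as its $i$-th row. Define $M_{\rm sp}$ and $M_{\rm lr}$ in the same way. Let $T=tb$, and let $G_1,\dots,G_T$ be diagonal $k\times k$ matrices with independent standard normal diagonal entries. Set

$$A=[G_1M,\dots,G_TM],\qquad S=[G_1M_{\rm sp},\dots,G_TM_{\rm sp}],\qquad n=TN. \tag{1}$$

The matrix $S$ is sparse, while $A$ looks Gaussian in every direction (Lemma A.4).

**Removing the low-rank part.** Let $P$ be the orthogonal projector onto the orthogonal complement of the column space of $A-S$. Define

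$$W=PA=PS. \tag{2}$$

The second expression is an exact sparse factorization with dictionary $P$. The first shows that $W$ inherits the Gaussian behavior of $A$, provided $P$ removes few dimensions.

## 4 Main Results

**The exact worst case.** The random-basis guarantee cannot be improved when $s\ge k^{0.9}$.

**Theorem 1.** *For all $1\le s\le k$,*
$$\rho(k,s)\ge\Big(1-\frac1{2\sqrt s}\Big)\tau(s/k).$$
*As $k\to\infty$, uniformly for $k^{0.9}\le s\le k$,*
$$\rho(k,s)=(1+o(1))\,\tau(s/k).$$
*The upper bound is attained by matrices with an exact unconstrained factorization.*

At $k/s=2$ the limit is $\tau(1/2)\approx0.9287$. For large $k$, orthogonality therefore forfeits at most about $7.13\%$ of the captured energy, and some matrices lose this much. At $k/s=4$ the figure is about $27.6\%$.

**The gap in sparsity.** The unconstrained model can win while using far fewer coefficients.

**Theorem 2.**

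*(a) As $k\to\infty$, there are matrices $W=PS\in\mathbb R^{k\times n}$ with $n=O(k\log^4k)$ such that:*

- *$P$ is an orthogonal projector of rank $(1-o(1))k$;*
- *$S$ has $k^{o(1)}$ nonzeros per column;*
- *the nonzero singular values of $W$ agree up to a factor $1+o(1)$;*
- *uniformly for $1\le s\le k$, we have $\mathcal C^O_{k,s}(W)=(\tau(s/k)+o(1))\|W\|_F^2$.*

*(b) For every $\varepsilon>0$ there is $K=K(\varepsilon)$ with the following property. For every $k\ge K$, some nonzero $W\in\mathbb R^{k\times n}$ with $n\le Kk$ has an exact factorization with $k$ atoms, at most $\varepsilon k$ nonzeros per column and cancellation at most $K$, while*
$$\mathcal C^O_{k,s}(W)\le(\tau(s/k)+\varepsilon)\|W\|_F^2\qquad\text{for all }1\le s\le k.$$

In (a), the dictionary satisfies $P^\top P=I$ except on $o(k)$ directions, and it is lossless with $k^{o(1)}$ coefficients per column. For large $k$, a truly orthogonal dictionary needs more than $0.73k$ coefficients to bring the relative squared error down to $1\%$. Part (b) shows that the separation at linear sparsity needs neither a growing aspect ratio nor growing cancellation.

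**Bounded cancellation.** When $s/k$ is small, orthogonal dictionaries compete much better against factorizations with little cancellation.

**Theorem 3.** *For all $1\le s\le k$ and $\kappa\ge1$,*
$$\frac c\kappa\sqrt{\tau(s/k)}\;\le\;\rho_\kappa(k,s)\;\le\;C\sqrt{\tau(s/k)} .$$
*In particular, $\rho(k,1)\asymp\sqrt{\log(ek)/k}$.*

The lower bound is constructive. Given the competing factorization, it is achieved either by one Procrustes step on its normalized codes, or in expectation by a random basis of a suitable principal subspace. It also shows that the examples of Theorem 1 must have cancellation at least of order $\tau(s/k)^{-1/2}$.

**Polynomial sparsity.** The assumption on cancellation cannot be dropped at any polynomial sparsity.

**Theorem 4.** *For every $\alpha\in(0,1)$ there is $c_\alpha>0$ such that, for $s=\lceil k^\alpha\rceil$ and all sufficiently large $k$,*
$$\rho(k,s)\le k^{-c_\alpha}\sqrt{s/k}.$$

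Table 1 collects these bounds. All proofs are in the Appendix.

*Table 1: Worst-case ratio of orthogonal to unconstrained captured energy, with $\tau=\tau(s/k)$.*

| Competing factorization | Sparsity | Ratio |
|---|---|---|
| Cancellation $O(1)$ | all $s$ | $\Theta(\sqrt\tau)$ |
| Arbitrary | $s=1$ | $\Theta(\sqrt\tau)$ |
| Arbitrary | $s=\lceil k^\alpha\rceil$, $0<\alpha<0.9$, $k$ large | between $\tau/2$ and $k^{-c_\alpha}\sqrt\tau$ |
| Arbitrary | $k^{0.9}\le s\le k$ | $(1+o(1))\,\tau$ |

## 5 Limitations and Conclusions

We determined the worst-case cost of dictionary orthogonality for $s\ge k^{0.9}$, a range that contains every fixed ratio $k/s$. In this range, no choice of orthonormal atoms can guarantee asymptotically more than a random basis of the principal subspace. Under bounded cancellation, a square-root law holds at every sparsity.

The hard matrices are constructed, and the estimates in Theorems 1, 2 and 4 become effective only for very large $k$. We make no claim that trained weights behave this way. Our results also do not conflict with the empirical advantage of COMPOT over CoSpaDi, since a solver may fail to find a factorization that relies on cancellation.

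We do not determine the order of $\rho(k,s)$ for $2\le s<k^{0.9}$, and we have not optimized the exponent $0.9$. Better lower bounds in this range may be difficult. An exact factorization $W=DS$ is a static linear data structure with space $k$ and query time $s$, and strong lower bounds for such structures are a long-standing problem [15].

## References

[1] X. Wang, Y. Zheng, Z. Wan, M. Zhang. SVD-LLM: Truncation-aware singular value decomposition for large language model compression. *ICLR*, 2025.

[2] M. Aharon, M. Elad, A. Bruckstein. K-SVD: An algorithm for designing overcomplete dictionaries for sparse representation. *IEEE Trans. Signal Process.* 54, 2006.

[3] D. Makhov, D. Shopkhoev, M. Zhussip, A. Ali, S. Lefkimmiatis. CoSpaDi: Compressing LLMs via calibration-guided sparse dictionary learning. *Findings of EMNLP*, 2026.

[4] D. Makhov, D. Shopkhoev, M. Zhussip, A. Ali, B. Mohammad, S. Lefkimmiatis. COMPOT: Calibration-optimized matrix Procrustes orthogonalization for Transformers compression. arXiv:2602.15200, 2026.

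[5] J. Sun, Q. Qu, J. Wright. Complete dictionary recovery over the sphere I. *IEEE Trans. Inf. Theory* 63, 2017.

[6] C. Bao, J.-F. Cai, H. Ji. Fast sparsity-based orthogonal dictionary learning for image restoration. *ICCV*, 2013.

[7] D. Makhov, M. Zhussip, S. Lefkimmiatis. MORS: Metric-orthogonal sparse factorization for loss-aware LLM compression. arXiv:2612.04379, 2026.

[8] P. Hausladen, W. K. Wootters. A "pretty good" measurement for distinguishing quantum states. *J. Mod. Opt.* 41, 1994.

[9] Y. C. Eldar, G. D. Forney. On quantum detection and the square-root measurement. *IEEE Trans. Inf. Theory* 47, 2001.

[10] J. Alman, R. Williams. Probabilistic rank and matrix rigidity. *STOC*, 2017.

[11] Z. Dvir, A. Liu. Fourier and circulant matrices are not rigid. *Theory of Computing* 16, 2020.

[12] J. Alman. Kronecker products, low-depth circuits, and low-complexity rigidity. *STOC*, 2021.

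[13] Yu. Malykhin. Matrix and tensor rigidity and $L_p$-approximation. *J. Complexity* 72, 2022.

[14] R. Paturi, P. Pudlák. Circuit lower bounds and linear codes. *J. Math. Sci.* 134, 2006.

[15] Z. Dvir, A. Golovnev, O. Weinstein. Static data structure lower bounds imply rigidity. *STOC*, 2019.

[16] Y. Cherapanamjeri, J. Nelson. Uniform approximations for randomized Hadamard transforms with applications. *STOC*, 2022.

[17] K. R. Davidson, S. J. Szarek. Local operator theory, random matrices and Banach spaces. *Handbook of the Geometry of Banach Spaces* I, 2001.

[18] R. Vershynin. *High-Dimensional Probability*. Cambridge University Press, 2018.

## A Appendix

### A.1 General Setup

We use three standard Gaussian facts [17, 18]. Below, $g$ is a standard Gaussian vector and $\Gamma$ a standard Gaussian matrix.

- **(G1)** If $f$ is $L$-Lipschitz, then $\mathbb P(f(g)>\mathbb Ef(g)+a)\le e^{-a^2/(2L^2)}$ for $a\ge0$.
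- **(G2)** If $\Gamma$ is $b\times T$ with $b\le T$, its singular values lie within $\sqrt b+a$ of $\sqrt T$ with probability at least $1-2e^{-a^2/2}$.
- **(G3)** (Chevet's inequality.) If $\Gamma$ is $d\times k$ and $\|\cdot\|_\diamond$ is a seminorm on $\mathbb R^k$, then
$$\mathbb E\sup_{\|q\|=1}\|\Gamma^\top q\|_\diamond\le C\Big(\mathbb E\|g\|_\diamond+\sqrt d\sup_{\|v\|=1}\|v\|_\diamond\Big).$$

**Top-mass norm.** For a square-integrable random variable $Y$ and $\theta\in[0,1]$, define

$$\|Y\|_\theta^2=\sup\big\{\mathbb E[\omega Y^2]:0\le\omega\le1,\ \mathbb E\omega\le\theta\big\}=\inf_{z\ge0}\big\{\theta z+\mathbb E(Y^2-z)_+\big\}. \tag{3}$$

The supremum is at most the infimum because $\omega Y^2\le\omega z+(Y^2-z)_+$. For $\theta>0$, equality follows by taking $z$ to be an upper $\theta$-quantile of $Y^2$ and $\omega=\mathbf 1\{Y^2>z\}+p\,\mathbf 1\{Y^2=z\}$, with $p$ chosen so that $\mathbb E\omega=\theta$. For $\theta=0$, both sides vanish.

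The first formula shows that $\|\cdot\|_\theta$ is a seminorm bounded by the $L^2$ norm. The second shows that $\|Y\|_\theta^2$ is concave in the law of $Y$, and is concave and nondecreasing in $\theta$. Moreover, $\|Z\|_\theta^2=\tau(\theta)$.

For $y\in\mathbb R^n$, we write $\|y\|_\theta$ for this norm of a uniformly random coordinate of $y$. Then $n\|y\|_{j/n}^2$ is the sum of the $j$ largest $y_i^2$, and $\|y\|_\theta^2$ is linear in $\theta$ between consecutive points $j/n$.

**Lemma A.1 (random basis).** *Let $s\le d\le k$, and let $U\in\mathbb R^{m\times d}$ have orthonormal columns. Then*
$$\mathcal C^O_{k,s}(W)\ge\Big(1-\frac1{2\sqrt s}\Big)\tau(s/d)\,\|U^\top W\|_F^2 .$$

**Proof.** Use the atoms $UR$, with $R$ Haar-distributed in $O(d)$, completed arbitrarily to $k$ orthonormal atoms. A column $w$ contributes in expectation at least $\|U^\top w\|^2\,\mathbb E\|\mathcal H_sg\|^2/d$, where $g\sim N(0,I_d)$.

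Let $\theta=s/d$, and let $B$ count the coordinates with $|g_i|\ge u_\theta$. Then $B$ is binomial with mean $s$ and variance at most $s$, so
$$\mathbb E\min(B,s)=s-\tfrac12\mathbb E|B-s|\ge s-\tfrac12\sqrt s .$$
Keep the first $\min(B,s)$ of these coordinates. Given their positions, each has mean square $\tau(\theta)/\theta$. Hence $\mathbb E\|\mathcal H_sg\|^2\ge(s-\sqrt s/2)\tau(\theta)/\theta$, which proves the claim. $\square$

**Lemma A.2 (from one direction to all dictionaries).** *Let $W$ have rank at most $d$, where $s\le d\le m$. Let $\psi\ge0$ be concave and nondecreasing on $[0,1]$. If $\|W^\top q\|_\theta^2\le\psi(\theta)$ for all unit $q$ and all $\theta$, then*
$$\mathcal C^O_{k,s}(W)\le nd\,\psi(s/d).$$

**Proof.** Let $\Pi$ be a rank-$d$ orthogonal projector with $\Pi W=W$. For orthonormal atoms $q_i$, put $\lambda_i=\|\Pi q_i\|^2$. Then $\lambda_i\le1$ and $\sum_i\lambda_i\le d$.

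Suppose thresholding keeps $\theta_in$ entries in row $i$, so that $\sum_i\theta_i\le s$. Since $W^\top q_i=W^\top\Pi q_i$, these entries have energy at most $n\lambda_i\psi(\theta_i)$. Apply Jensen's inequality with weights $\lambda_i/d$, placing the remaining weight at $0$:
$$n\sum_i\lambda_i\psi(\theta_i)\le nd\,\psi\Big(\frac1d\sum_i\lambda_i\theta_i\Big)\le nd\,\psi(s/d).\qquad\square$$

### A.2 Splitting the Hadamard Matrix

**Lemma A.3 (non-rigidity).** *Let $\mathcal I\subseteq\{0,\dots,h\}$ have $\ell+1\ge1$ elements. Then $H=H_{\rm sp}+H_{\rm lr}$, where $H_{\rm sp}$ has at most $V$ nonzeros per column, $H_{\rm lr}$ has rank at most $r$, and*
$$V=\sum_{j\le\ell}\binom hj3^j,\qquad r=\sum_{j\notin\mathcal I}\binom hj3^j .$$

**Proof.** The matrix $E=I_4-J_4/4$ is a projector of rank $3$, and $J_4-2I_4=2(I_4-2E)$. Let $E_a$ act as $E$ on the $a$-th tensor factor, and put $\Delta=\sum_{a=1}^hE_a$. The eigenvalue $j$ of $\Delta$ has multiplicity $\binom hj3^j$, and $H$ acts on its eigenspace as $2^h(-1)^j$.

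Choose a polynomial $p$ of degree at most $\ell$ with $p(j)=2^h(-1)^j$ for $j\in\mathcal I$, and set $H_{\rm sp}=p(\Delta)$. Then $H-H_{\rm sp}$ vanishes on the eigenspaces indexed by $\mathcal I$, which gives the rank bound.

Index rows and columns by $[4]^h$. Each $E_a$ changes at most one coordinate of an index. Thus $p(\Delta)_{xy}=0$ when $x$ and $y$ differ in more than $\ell$ coordinates, which gives the sparsity bound. $\square$

We use two choices of $\mathcal I$.

**Wide window.** For $\mathcal I=\{\lceil h/2\rceil,\dots,h\}$, both sums involve only $j\le h/2$. Hence
$$V,\,r\le2^h3^{h/2}=N^\beta,\qquad\beta=\log_4(2\sqrt3)<0.897. \tag{4}$$

**Narrow window.** Let $1/h\le\lambda\le1/4$, and let $\mathcal I$ consist of the integers within $\lambda h$ of $3h/4$. Then $\ell\le2\lambda h$, and
$$V\le(5/\lambda)^{2\lambda h},\qquad r\le2Ne^{-2\lambda^2h}. \tag{5}$$
The first bound follows from $\sum_{j\le x}\binom hj3^j\le(3eh/x)^x$ for $0<x\le h$. The second is Hoeffding's inequality for $\mathrm{Bin}(h,3/4)$.

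### A.3 Gaussian Behavior in Every Direction

**Lemma A.4 (uniform top-mass bound).** *There is an absolute constant $C_0$ with the following property. Let $A$ be as in (1), with $h\ge1$ and $t\le N$, and suppose that*
$$\eta:=C_0(\log N)^{3/2}/\sqrt t\le1/2 .$$
*With probability at least $3/4$:*

1. *all $k$ singular values of $A/\sqrt n$ lie in $[1-\eta,1+\eta]$;*
2. *$\|A^\top q\|_\theta\le\sqrt{\tau(\theta)}+\eta$ for all unit $q\in\mathbb R^k$ and all $\theta\in[0,1]$.*

**Proof.** For $v\in\mathbb R^k$, let $v_x$ be its restriction to the fiber $\pi^{-1}(x)$. Let $g_{i,x}$ be the corresponding part of the diagonal of $G_i$. The coordinates of $A^\top v$ are indexed by $(i,y)\in[T]\times[N]$, and
$$(A^\top v)_{i,y}=\sum_xH_{xy}\langle v_x,g_{i,x}\rangle,\qquad\frac{\|A^\top v\|^2}n=\frac1T\sum_{i,x}\langle v_x,g_{i,x}\rangle^2. \tag{6}$$
The second identity uses $HH^\top=NI$.

*Step 1: singular values.* By (6), $AA^\top/n$ is block diagonal. It has at most $N$ blocks, each of the form $\Gamma\Gamma^\top/T$ for a Gaussian matrix $\Gamma$ with $T$ columns and at most $b$ rows. Apply (G2) with $a=\sqrt{2\log(16N)}$ and take a union bound. For $C_0$ large enough, claim 1 holds with probability at least $7/8$.

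*Step 2: replacing one level by Gaussian noise.* Fix $\theta$. Given $A$, let $Y_v$ be a uniformly random coordinate of $A^\top v$, let $Z$ be an independent standard normal, and put
$$F(v,\sigma)=\|Y_v+\sigma Z\|_\theta .$$
When claim 1 holds,
$$|F(v,\sigma)-F(v',\sigma')|\le2\|v-v'\|+|\sigma-\sigma'|. \tag{7}$$

For $0\le l\le\log_2N$, call a triple $(v,w,\sigma)$ *$l$-admissible* if:

- $v$ and $w$ are supported on disjoint sets of at most $2^l$ fibers each;
- $\|v\|,\|w\|\le1$ and $\sigma\in[0,1]$;
- $\|w_x\|\le2^{-l/2}$ for every $x$.

Fix such a triple, and condition on the Gaussian variables in the fibers of $v$. This determines $A^\top v$. Since $H_{xy}^2=1$, every coordinate of $A^\top w$ has conditional law $N(0,\|w\|^2)$. The conditional average of the law of $Y_{v+w}+\sigma Z$ is therefore the law of $Y_v+\sigma_+Z$, where $\sigma_+^2=\sigma^2+\|w\|^2$. Concavity in (3) gives
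$$\mathbb E\,F(v+w,\sigma)\le\big(\mathbb E\,F(v+w,\sigma)^2\big)^{1/2}\le F(v,\sigma_+),$$
where the expectations are conditional.

Recall that $\|\cdot\|_\theta$ is bounded by the $L^2$ norm. By (6), $F(v+w,\sigma)$ is therefore a $(2^lT)^{-1/2}$-Lipschitz function of the Gaussian variables in the fibers of $w$. Thus (G1) yields
$$\mathbb P\big(F(v+w,\sigma)>F(v,\sigma_+)+a\big)\le\exp(-a^22^ltb/2). \tag{8}$$

*Step 3: a union bound at each level.* There are at most $(N+1)^{2^{l+1}}$ choices of the two sets of fibers. For each choice, the admissible pairs $(v,w)$ have a $1/N$-net of admissible pairs, in the norm $\max(\|v\|,\|w\|)$, of size at most $(3N)^{2^{l+1}b}$. Restrict $\sigma$ to multiples of $1/N$ and $\theta$ to multiples of $1/n$. Since $n\le bN^2$, level $l$ has at most $\exp(C2^lb\log N)$ combinations.

Take $a=C_1\sqrt{(\log N)/t}$, with $C_1$ a large absolute constant. By (8), with probability at least $7/8$, none of the events in (8) occurs for any combination at any level.

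Intersect this event with claim 1. By (7), passing to the net changes the two sides by at most $9/N$ in total. Since $t\le N$, we obtain
$$F(v+w,\sigma)\le F(v,\sigma_+)+C\sqrt{(\log N)/t} \tag{9}$$
for all $l$, all $l$-admissible triples, and all $\theta\in\{0,1/n,\dots,1\}$.

*Step 4: telescoping.* Let $q$ be a unit vector. Order the fibers by decreasing $\|q_x\|$, and let $q^{(l)}$ be the restriction of $q$ to the fibers in positions $2^l,\dots,2^{l+1}-1$. Each of these fibers has $\|q_x\|\le2^{-l/2}$. Hence
$$\Big(\sum_{j<l}q^{(j)},\ \ q^{(l)},\ \ \Big\|\sum_{j>l}q^{(j)}\Big\|\Big)$$
is $l$-admissible. Summing (9) over the $1+\log_2N$ levels gives
$$\|A^\top q\|_\theta=F(q,0)\le F(0,1)+\eta=\sqrt{\tau(\theta)}+\eta ,$$
provided $C_0$ is large enough.

Finally, $\|A^\top q\|_\theta^2$ is linear between grid points, while $(\sqrt{\tau(\theta)}+\eta)^2$ is concave. The bound therefore extends to every $\theta\in[0,1]$. $\square$

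### A.4 Proofs of Theorems 1 and 2

**Proposition A.5 (the hard matrix).** *Let $A$ satisfy both claims of Lemma A.4. Let $V$ and $r$ be as in Lemma A.3, and suppose that $\zeta:=tbr/k\le1/2$. Then $W=PS$ in (2) has the following properties.*

1. *$S$ has at most $bV$ nonzeros per column, and $\operatorname{rank}P\ge(1-\zeta)k$.*
2. *The nonzero singular values of $W/\sqrt n$ lie in $[1-\eta,1+\eta]$, and $\|W\|_F^2\ge(1-\eta)^2(1-\zeta)nk$.*
3. *The factorization $PS$ has cancellation at most $5\mu$, where $\mu=\max_{x,y}|(H_{\rm sp})_{xy}|$.*
4. *For every $1\le s\le k$,*
$$\frac{\mathcal C^O_{k,s}(W)}{\|W\|_F^2}\le\frac{\big(\sqrt{\tau(s/k)}+\eta\big)^2}{(1-\eta)^2(1-\zeta)}. \tag{10}$$

**Proof.** Each row of $H_{\rm sp}$ occurs at most $b$ times in $M_{\rm sp}$, and diagonal scaling does not enlarge supports. Also, $A-S=[G_1M_{\rm lr},\dots,G_TM_{\rm lr}]$ has rank at most $Tr=\zeta k$. This proves claim 1.

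Claim 2 follows from $WW^\top=PAA^\top P$ and the singular value bounds for $A$.

For claim 3, the atoms of $P$ have norm at most $1$, and $|S_{ij}|\le\mu|A_{ij}|$. Hence the cancellation is at most
$$\frac{\mu\|A\|_F}{\|W\|_F}\le\frac{\mu(1+\eta)}{(1-\eta)\sqrt{1-\zeta}}\le5\mu .$$

For claim 4, note that $W^\top q=A^\top(Pq)$ and $\|Pq\|\le\|q\|$. Apply Lemma A.2 with $d=k$ and $\psi=(\sqrt\tau+\eta)^2$, and divide by the bound in claim 2. $\square$

**Proof of Theorem 1.** Let $U$ consist of the top $k$ left singular vectors of $W$. Every product $DS$ has rank at most $k$, so $\mathcal C_{k,s}(W)\le\|U^\top W\|_F^2$ by the Eckart–Young theorem. Lemma A.1 gives the lower bound.

For the upper bound, take $b=1$, let $N$ be the power of $4$ in $[k,4k)$, and set $t=\lceil k^{0.102}\rceil$. Use the wide window (4). For large $k$,
$$V\le4k^{0.897}\le s,\qquad\zeta=O(k^{-0.001}),\qquad\eta=O\big(k^{-0.051}\log^{3/2}k\big).$$
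The first bound gives $\mathcal C_{k,s}(W)=\|W\|_F^2$. Since $\sqrt{\tau(s/k)}\ge\sqrt{s/k}\ge k^{-0.05}$, the right side of (10) is $(1+o(1))\tau(s/k)$, uniformly in $s$. $\square$

**Proof of Theorem 2.** In both parts, take $t=h^4$ and the narrow window (5) with $\lambda=\sqrt{3(\log h)/h}$. We will have $bN\le4k$. As $h\to\infty$, this gives
$$\eta=O(h^{-1/2}),\qquad\zeta\le8h^{-2},\qquad V\le\exp\big(O(\sqrt h\,\log^{3/2}h)\big)=N^{o(1)}.$$

For (a), take $b=1$ and $N\in[k,4k)$. Then $n=h^4N=O(k\log^4k)$. Proposition A.5 gives the first three properties and the upper bound on $\mathcal C^O_{k,s}(W)$. The matching lower bound is Lemma A.1 with $U=I_k$, because $\tau(s/k)/\sqrt s\to0$ uniformly in $s$.

For (b), fix $h$ so large that $2V/N\le\varepsilon$ and the right side of (10) is always at most $\tau(s/k)+\varepsilon$. For $k\ge N$, take $b=\lceil k/N\rceil\le2k/N$. Then $S$ has at most $bV\le\varepsilon k$ nonzeros per column, and $n\le2h^4k$. The cancellation is at most $5\mu$, which depends only on $h$. Take $K=\max(N,2h^4,5\mu)$. $\square$

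### A.5 Proofs of Theorems 3 and 4

**Proposition A.6 (orthogonalizing a factorization).** *Let $S\in\mathcal S_s$, and suppose that $DS$ has cancellation at most $\kappa$. For every $W$ and every integer $d$ with $s\le d\le k$,*
$$\|W\|_F^2-\|W-DS\|_F^2\le\left(\sqrt{\frac2{\tau(s/d)}}+\kappa\sqrt{\frac kd}\right)^2\mathcal C^O_{k,s}(W).$$

**Proof.** We may assume $DS\ne0$. The left side is at most $\langle W,DS\rangle^2/\|DS\|_F^2$, which is invariant under rescaling. Normalize the nonzero atoms to unit length, set the rows of $S$ belonging to zero atoms to zero, and scale so that $\|DS\|_F=1$. Then $\|D\|_F^2\le k$ and $\|S\|_F\le\kappa$.

Write $\mathcal O=\mathcal C^O_{k,s}(W)$ and $B=WS^\top$. Let $Q$ be a Procrustes factor of $B$, so that $Q^\top Q=I_k$ and $\langle Q,B\rangle$ equals the nuclear norm $\|B\|_*$. Since $S\in\mathcal S_s$,
$$\|B\|_*=\langle Q^\top W,S\rangle\le\|\mathcal H_s(Q^\top W)\|_F\|S\|_F\le\kappa\sqrt{\mathcal O}.$$

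Let $U$ consist of the top $d$ left singular vectors of $D$, and put $\Pi=UU^\top$. Since $\|D\|_F^2\le k$, we have $\|(I-\Pi)D\|_{\rm op}\le\sqrt{k/d}$. Therefore
$$|\langle W,DS\rangle|\le|\langle\Pi W,DS\rangle|+|\langle B,(I-\Pi)D\rangle|\le\|U^\top W\|_F+\kappa\sqrt{k/d}\,\sqrt{\mathcal O}.$$
Lemma A.1 gives $\|U^\top W\|_F^2\le2\mathcal O/\tau(s/d)$, which completes the proof. $\square$

**Lemma A.7 (Gaussian compression).** *Let $W_0\in\mathbb R^{k\times n}$ be nonzero, with columns of norm at most $\nu$. Let $s\le d\le k$, and put $\Lambda=\sup_{\|v\|=1}\|W_0^\top v\|_{s/d}$. There is $\Gamma\in\mathbb R^{d\times k}$ such that $W=\Gamma W_0$, padded with zeros to $k$ rows, is nonzero and satisfies*
$$\frac{\mathcal C^O_{k,s}(W)}{\|W\|_F^2}\le C\,\frac{n\big(\nu^2\tau(s/d)+d\Lambda^2\big)}{\|W_0\|_F^2}.$$

**Proof.** Let $\theta=s/d$, take $\Gamma$ standard Gaussian, and put $L=\sup_{\|q\|=1}\|W^\top q\|_\theta$. Each coordinate of $W_0^\top g$ is centered Gaussian with variance at most $\nu^2$. Taking $z=\nu^2u_\theta^2$ in (3) gives $\mathbb E\|W_0^\top g\|_\theta^2\le\nu^2\tau(\theta)$. By (G3),
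$$\mathbb EL\le C\big(\nu\sqrt{\tau(\theta)}+\sqrt d\,\Lambda\big).$$

The variable $X=\|W\|_F^2$ is a nonnegative combination of independent $\chi_1^2$ variables, with $\mathbb EX=d\|W_0\|_F^2$. Thus $\mathbb EX^2\le3(\mathbb EX)^2$, and the Paley–Zygmund inequality gives $\mathbb P(X\ge\mathbb EX/2)\ge1/12$. By Markov's inequality, some realization also has $L\le13\,\mathbb EL$.

Concavity and monotonicity in $\theta'$ give $\|W^\top q\|_{\theta'}^2\le(1+\theta'/\theta)L^2$ for every unit $q$. Lemma A.2 then yields $\mathcal C^O_{k,s}(W)\le2ndL^2$. Dividing by $X$ proves the claim. $\square$

**Proof of Theorem 3.** Put $\theta=s/k$, $\tau_0=\tau(\theta)$ and $x=\theta/\sqrt{\tau_0}$. Since $\theta\le\tau_0\le1$, we have $\theta\le x\le\sqrt\theta$. Hence $\log(e/x)\asymp\log(e/\theta)$, and
$$\tau(x)\asymp x\log(e/\theta)\asymp\sqrt{\tau_0}. \tag{11}$$

For the lower bound, suppose first that $\kappa\sqrt{\tau_0}\ge1$. Theorem 1 then gives $\rho_\kappa\ge\tau_0/2\ge\sqrt{\tau_0}/(2\kappa)$.

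Otherwise take $d=\lceil\kappa k\sqrt{\tau_0}\rceil$. Then $s\le d\le k$ and $s/d\ge x/(2\kappa)$. Concavity and (11) give $\tau(s/d)\ge c\sqrt{\tau_0}/\kappa$. Also $\kappa^2k/d\le\kappa/\sqrt{\tau_0}$. Proposition A.6 now gives $\rho_\kappa\ge c\sqrt{\tau_0}/\kappa$.

For the upper bound, apply Lemma A.7 with $W_0=I_k$ and $d=\lceil k\sqrt{\tau_0}\rceil$. Here $n=k$, $\nu=1$ and $\Lambda^2\le1/k$. The resulting $W$ has $k$ columns, so $W=W\cdot I_k$ is an exact factorization with one nonzero per column and cancellation $1$. By (11),
$$\rho_\kappa\le\rho_1\le C\big(\tau(s/d)+d/k\big)\le C\sqrt{\tau_0}.$$

When $s=1$, every factorization has cancellation $1$, so $\rho(k,1)=\rho_1(k,1)$. $\square$

**Proof of Theorem 4.** Take $b=1$ and $N\in[k,4k)$. Use the narrow window (5), with a constant $\lambda=\lambda(\alpha)$ so small that $V\le N^{\alpha/2}$. Then $V\le s$ for large $k$, and $r\le2N^{1-\gamma}$ with $\gamma=2\lambda^2/\log4$.

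Set $\delta=\frac12\min(\gamma,1-\alpha)$ and $t=\lceil k^\delta\rceil$. Then $\zeta\to0$ and $\eta=k^{-\delta/2+o(1)}$. In particular, $\sqrt{s/k}\le\eta\le1/2$ for large $k$.

All columns within one block of $A$ have the same norm, which is $\chi_k$-distributed. There are only $t$ blocks. We may therefore choose $A$ to satisfy Lemma A.4 and to have all column norms at most $2\sqrt k$.

Let $W_0=PA=PS$. Proposition A.5 gives $\|W_0\|_F^2\ge nk/8$. Apply Lemma A.7 with
$$d=\lceil\sqrt{sk}/\eta\rceil\in[s,k],\qquad\nu=2\sqrt k,\qquad\Lambda\le\sqrt{\tau(s/d)}+\eta .$$
The resulting matrix $W=(\Gamma P)S$, padded with zero rows, has an exact factorization with $k$ atoms and at most $s$ nonzeros per column. Hence
$$\rho(k,s)\le C\Big(\tau(s/d)+\frac{\eta^2d}k\Big)\le C\eta\sqrt{s/k}\,\log(ek)=k^{-\delta/2+o(1)}\sqrt{s/k}.$$
Take $c_\alpha=\delta/4$. $\square$

**Discussion.** The proof of Lemma A.2 uses only the total number $sn$ of retained coefficients, and it allows any number of orthonormal atoms. All upper bounds above therefore remain valid if the orthogonal model may distribute its coefficients freely across columns. They also remain valid if $W$ is padded with zero rows and the orthogonal model is given additional atoms.
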